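# From Parent Clauses to General Resolution on Padded Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SAT solver that erases each parent clause when its literal is unassigned is no stronger than tree-like resolution. We ask how much later the clause must be erased for this to change. We study two very short delays. In the first, the clause survives the round of propagation that follows the backjump, and is erased unless it has become a parent again. In the second, it survives while at most two of its literals are not false. For all $n$ and $s$ we construct a polynomial-size set of padding clauses that never shortens a resolution refutation. Once it is added to any $n$-variable formula with a refutation of length $s$, both solvers refute the result with polynomially many conflicts. They need suitably chosen decisions, but no restarts and no control over the propagation order. It follows that both solvers can be exponentially faster than size-bounded learning, and that both are NP-hard to automate. We also show that padding is necessary and that its size must grow with $s$.

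## 1 Introduction

Complete solvers for propositional satisfiability (SAT) descend from the backtracking algorithm DLL [12]. Their conflict analysis, as it appears in Chaff [21], has four parts: (1) Boolean Constraint Propagation (BCP); (2) non-chronological backtracking; (3) backjumping based on the first unique implication point (1UIP); and (4) conflict clause recording. Dershowitz and Nadel [13] showed that these parts can be added independently to a solver that maintains a *parent clause* for every flipped literal. They proved that with the first three parts alone, the solver is no stronger than tree-like resolution [13, Prop. 7].

That solver does store derived clauses, but only while they serve as parents. We ask how robust its tree-like behavior is. What happens if a parent clause is erased slightly too late?

We consider two delays. The *lazy* solver erases all learned clauses that are not parents, but it does so when BCP stops, rather than just before BCP resumes. Whenever it makes a decision or begins to analyze a conflict, it stores only parent clauses and the clause under analysis. The *relevance-2* solver erases a learned clause as soon as three of its literals are not false. With "two" in place of "three", it is the solver of [13].

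We show that either delay suffices to simulate general resolution on padded formulas. The padding $P_{n,s}$ has polynomial size and depends only on $n$ and $s$. It is useless to resolution, because substituting literals and constants for its new variables makes all its clauses trivially true. Yet if $F$ has $n$ variables and a refutation of length $s$, suitable decisions make the lazy solver refute $F\cup P_{n,s}$ with at most $6s+n+1$ conflicts. The relevance-2 solver needs $O(ns^2)$ conflicts. Both bounds hold without restarts and for every propagation order. These results concern inference power, and say nothing about any particular decision heuristic.

With restarts, and with all learned clauses kept, clause learning p-simulates resolution without padding [1, 22]. Adding clauses in order to avoid restarts goes back to Beame, Kautz and Sabharwal [6], whose extension is built from a given proof. Hertel et al. [18], Buss, Hoffmann and Johannsen [11], and Beame and Sabharwal [8] gave transformations that do not depend on the proof. Pitassi and Santhanam [23] studied such *effective* simulations in general, allowing the transformation to depend on a size bound, as ours does. These earlier simulations by solvers all keep learned clauses for later use. Ours work when almost immediate deletion is imposed. In exchange, our padding depends on $s$, unlike those of [11, 18], and we prove that this is unavoidable.

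Theoretical work on deletion has mostly established weaknesses. There are lower bounds and a hierarchy for size-bounded learning [9, 11, 20], and trade-offs between time and memory [5, 17]. Relevance bounds come from [3, 4], and small ones were observed to perform nearly as well as unrestricted learning (see [15]). The clauses retained by the lazy solver are the "locked" clauses of Minisat [16]. Reusing parents after a backjump has been proposed as a way to speed up BCP [19]. To our knowledge, no simulation of resolution was known under either of our two policies.

We borrow two ideas. Provoking a conflict in order to backtrack is in the spirit of [8]. Having variables whose values describe a refutation is familiar from the formulas of [2].

Section 2 defines the solvers, and Section 3 develops the tools common to both simulations. Sections 4 and 5 treat the two solvers. Section 6 derives the consequences and the limits of padding, and Section 7 concludes.

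## 2 Definitions

A clause is a set of literals, and a formula is a set of clauses. The *length* of a resolution refutation counts all its clauses, including the input clauses used. Its *width* is the size of its largest clause.

The solver maintains a *trail* of true literals, divided into *levels*. Every level except level 0 begins with a decision. (Levels are the "left decision blocks" of [13].) The solver repeats the following steps, using the input clauses and the learned clauses it still stores.

1. **BCP.** While no clause is falsified and some clause is unit, pick a unit clause and make its unassigned literal true. The clause becomes the *parent* of that literal. If a clause is falsified, there is a *conflict*, and one falsified clause is copied as the *blocking clause*.
2. **Decision.** If there is no conflict, open a new level by making an unassigned literal true, and return to step 1. If there is no such literal, report satisfiability.
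3. **Conflict analysis.** A conflict on level 0 refutes the formula. Otherwise, starting from the blocking clause, repeatedly resolve with the parent of the most recently assigned variable in the clause, until only one literal of the current level remains. This literal is the *head*. Drop the literals of level 0 and store the resulting *learned clause*. Backjump to the highest level of its other literals, or to level 0 if there are none. Make the head true, with the learned clause as its parent.

The choices made in step 1 form the *propagation order*. We say that a solver *refutes a formula with $S$ conflicts* if decisions can be chosen, depending on the run so far, so that every propagation order leads to a refutation with at most $S$ conflicts. Our lower bounds hold for all runs. Counting assignments instead of conflicts changes the cost by a factor of at most the number of variables.

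Let **Purge** be the operation that erases every learned clause that is not the parent of an assigned literal. We compare four deletion policies.

- **Eager** invokes Purge at the end of step 3. This is the solver without conflict clause recording.
- **Lazy** invokes Purge at the end of step 1 instead.
- **Rel**$(r)$ erases a learned clause as soon as more than $r$ of its literals are not false.
- **Size**$(w)$ keeps all learned clauses with at most $w$ literals, and treats the others as Eager does.

Rel(1) coincides with Eager, since the head of a non-unit learned clause is assigned on the highest level of its other literals.

A clause is *trivial* if it contains the constant 1 or two complementary literals. Let $X=\{x_1,\dots,x_n\}$. A *padding* over $X$ is a formula $P$, over $X$ and new variables, for which some substitution $\theta$ makes every clause trivial. Here $\theta$ fixes $X$ and maps each new variable to a constant or to a literal over $X$.

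**Proposition 1.** *Let $F$ be a formula over $X$ and $P$ a padding. Then $F\cup P$ is satisfiable iff $F$ is. Every refutation of $F\cup P$ becomes a refutation of $F$ when some clauses are discarded and every other clause $C$ is replaced by a suitable $C^*\subseteq\theta(C)$. Each $C^*$ is a clause of $F$, or is obtained from the replacements of the premises of $C$ by resolution or by copying.*

*Proof.* The substitution extends each model of $F$ to a model of $P$.

Given a refutation, discard $C$ if $\theta(C)$ is trivial. For the remaining input clauses let $C^*=C$. Suppose that a remaining clause $C$ is the resolvent of $D_1$ and $D_2$ on $v$. If $\theta(v)$ is constant, or its variable occurs in $\theta(C)$, then $\theta(D_i)\subseteq\theta(C)$ for some $i$, and we copy $D_i^*$. Otherwise neither premise was discarded. We resolve $D_1^*$ with $D_2^*$ if both contain the variable of $\theta(v)$, and otherwise copy one that does not. ∎

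Thus a padding reduces neither length, nor width, nor the number of clauses that must be stored at one time. It does not help tree-like resolution either.

## 3 Simulation Skeleton

### 3.1 Scripts

A learned clause has one distinguished literal, its head. We first put refutations into a matching form.

A *type* is a literal over $X$ or the constant 0, written $\bot$. Let $\Lambda$ be the set of types. Types $\lambda,\lambda'$ *yield* $\mu$ if $\neg\lambda\vee\neg\lambda'\vee\mu$ is trivial.

A *script* for $F$ is a sequence of *items* $(B_t,\mu_t)$, for $1\le t\le M$, ending with $(\emptyset,\bot)$. Each $B_t$ is a non-trivial clause and each $\mu_t$ is a type. The item stands for the clause $B_t\vee\mu_t$. It is justified by an *instruction* $I_t$ of one of two kinds.

- $I_t=\mathit{load}$. Then $B_t\in F$ and $\mu_t=\bot$.
- $I_t=(a,b,\mu)$, with *premises* $a,b\le t-2$. Then $\mu_a,\mu_b$ yield $\mu$, and we have $\mu_t=\mu$ and $B_t=(B_a\cup B_b)\setminus\{\mu\}$.

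The type of an instruction is $\bot$ in the first case and $\mu$ in the second.

**Proposition 2.** *If $F$ has a refutation of length at most $s$, then it has a script with exactly $6s$ items.*

*Proof.* We may assume that no clause of the refutation is trivial. Represent each clause $C$ by $(C,\bot)$. To resolve $C\vee x$ with $D\vee\neg x$, first obtain $(C,x)$ and $(D,\neg x)$ by instructions with $a=b$. Then obtain $(C\cup D,\bot)$ from these two items. This takes at most $3s$ items in all.

Write every item twice in succession, always using first copies as premises. This ensures that $a,b\le t-2$. Finally, prepend loads until there are $6s$ items. ∎

From now on, $M=6s$.

### 3.2 Traps and Switches

Two devices keep BCP under control.

For a clause $D$, let $\mathrm{trap}(D)=\{D\vee h,\ D\vee\neg h\}$, where $h$ occurs nowhere else. A trap implies nothing until $D$ is false. Once $D$ is false, BCP must end in a conflict. If $h$ is assigned, the conflict is immediate and the first resolvent is $D$.

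The *switch* with *name* $c$ and *body* $W$, where $c$ is a variable and $W$ a formula, consists of the clauses
$$c\vee u,\qquad c\vee u',\qquad \neg u\vee\neg u'\vee D\quad(D\in W).$$
The variables $u,u'$ occur nowhere else. The switch is *on* when $c$ is false, and *off* otherwise. We always set $\theta(h)=0$ and $\theta(u)=\theta(u')=\neg\theta(c)$. A switch therefore becomes trivial under $\theta$ if $\theta(c\vee D)$ is trivial for all $D\in W$.

**Proposition 3.** *(a) While a switch is off, none of its clauses is unit or falsified.*

*(b) Suppose that $c$ becomes false on the current level, which is positive, at a time when no clause of $W$ is false. Suppose also that no further variable of $W$ is assigned before both $u$ and $u'$ are. Then $u,u'$ can be assigned only by $c\vee u$ and $c\vee u'$.*

*(c) In the situation of (b), suppose that a conflict on this level is analyzed using some clause $\neg u\vee\neg u'\vee D$. Suppose that all variables of this level met by the analysis, other than $c,u,u'$, were assigned after $u$ and $u'$. Then the learned clause consists of the head $c$ and those literals of the clauses used that lie on lower positive levels.*

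*Proof.* As long as $c$ is not false and $u,u'$ are unassigned, every clause of the switch has two literals that are not false. So $u,u'$ stay unassigned, which proves (a). To imply $\neg u$ or $\neg u'$, some $D\in W$ would have to be false, which proves (b).

For (c), once the clause under analysis contains $\neg u$ and $\neg u'$, the analysis cannot stop before all later variables are resolved away. Resolving on the later of $u,u'$ introduces $c$ and leaves two literals of the current level. Resolving on the other leaves only $c$. ∎

### 3.3 Reading an Input Clause

Every clause of our paddings contains at least two new variables. Hence a padding takes no part in BCP until one of its new variables is decided.

Both simulations begin with *probing*. While there is a literal over $X$ whose decision on level 1 leads to a conflict, decide it. Each such conflict produces a unit clause and fixes a variable on level 0, so there are at most $n$ of them.

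If probing does not refute $F$, we replace $F$ in the discussion by its restriction under the assignment of level 0. This does not increase refutation length. Now $F$ has no empty clause, and no single literal leads BCP on $F$ to a conflict. We fix a script for this $F$. The unit clauses learned by probing stay satisfied, and we ignore them.

A *loader* is a switch with body
$$W=\{\,z\vee y_\lambda\vee\neg\lambda \ :\ \lambda\text{ a literal over }X\,\},$$
where $z$ and the $y_\lambda$ are new variables and $\theta(y_\lambda)=\lambda$.

**Proposition 4.** *Let $B\in F$. Suppose that $z$ and the $y_\lambda$ with $\lambda\in B$ are false on positive levels below the current one, that the other $y_\lambda$ are unassigned, and that no variable of $X$ is assigned above level 0. Let the name $c$ of the loader become false. Assume that in the ensuing BCP no clause outside $F$ and the loader is falsified or assigns a variable of $W$. Then a conflict occurs, and the learned clause is*
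$$c\vee z\vee\bigvee_{\lambda\in A}y_\lambda\qquad\text{for some }A\subseteq B.$$

*Proof.* Initially each clause of $W$ has an unassigned literal, namely $\neg\lambda$ if $\lambda\in B$ and $y_\lambda$ otherwise. So Proposition 3(b) applies. Once $u,u'$ are true, the loader forces $\neg\lambda$ for each $\lambda\in B$. Since $B\in F$, a conflict must occur.

For $\lambda\notin B$, the literal $y_\lambda$ is never false, and the corresponding clause can imply only $y_\lambda$. Such clauses take no part in the analysis.

Suppose that the analysis stopped after using only clauses of $F$. These clauses would then lead BCP to a conflict from a single literal, the negation of the head. Probing has excluded this. So a clause of the loader is used, and Proposition 3(c) gives the result. ∎

## 4 A SAT Solver with Lazy Deletion

After probing, the solver writes the whole script on its trail by decisions. It then meets one conflict per item, with no decision in between. Each item is learned over its own copy of the literals. After every backjump, the padding makes all earlier learned clauses parents again, and only then allows the next conflict. The clauses that are not premises of the current item become parents *before* the 1UIP is assigned, which keeps them out of the analysis.

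### 4.1 The Padding

For $1\le t\le M$ there are variables $o_t$, $o'_t$ and $q_{t,\lambda}$ for $\lambda\in\Lambda$. As an exception, $q_{M,\bot}$ is the constant 0 and is omitted from clauses. For every possible instruction $I$ at position $t$, that is, $\mathit{load}$ or $(a,b,\mu)$ with $1\le a,b\le t-2$ and $\mu\in\Lambda$, there are a name $c_{t,I}$ and a variable $d_{t,I}$.

Let $K_{t,I}$ be the set $\{1,\dots,t-2\}$ without the premises of $I$. Let
$$G_{t,I}=\neg d_{t,I}\vee\neg o_{t-1}\vee\neg o'_{t-1},$$
where the last two literals are omitted for $t=1$. The padding $P^{\rm lazy}_{n,s}$ has the following clauses for all $t$ and $I$.

**(L1)** A switch with name $c_{t,I}$. For $I=\mathit{load}$, it is the loader with $z=q_{t,\bot}$ and $y_\lambda=q_{t,\lambda}$. For $I=(a,b,\mu)$, its body contains:

- for each $e\in\{a,b\}$ and $\lambda\in\Lambda$, the clause $\neg q_{e,\lambda}$ if $\lambda=\mu\ne\bot$, and the clause $\neg q_{e,\lambda}\vee q_{t,\lambda}$ otherwise;
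- $\mathrm{trap}(\neg c_{a,J}\vee\neg c_{b,J'})$, for all $J,J'$ whose types yield $\mu$.

**(L2)** $\neg c_{t,I}\vee o_t$ and $\neg c_{t,I}\vee o'_t$.

**(L3)** $G_{t,I}\vee\neg q_{e,\lambda}$, for all $e\in K_{t,I}$ and $\lambda\in\Lambda$.

**(L4)** $G_{t,I}\vee\bigvee_{e\in K_{t,I}}\neg o_e\vee\neg c_{t,I}$.

**(L5)** $\mathrm{trap}(\neg c_{M,I})$, if $t=M$ and $I$ has type $\bot$.

Let $\theta$ map $q_{t,\lambda}$ to $\lambda$, each name to the type of its instruction, $o_t$ and $o_t'$ to 1, and $d_{t,I}$ to 0. Every clause becomes trivial, so this is a padding. It can be constructed in time polynomial in $n$ and $s$.

### 4.2 The Simulation

**Proposition 5.** *Let $F$ be a formula over $X$ with a refutation of length at most $s$. Then Lazy refutes $F\cup P^{\rm lazy}_{n,s}$ with $6s+n+1$ conflicts.*

*Proof.* Probe, fix the script, and write $c_t=c_{t,I_t}$ and $d_t=d_{t,I_t}$. For $1\le t<M$, *block* $t$ is the following sequence of decisions: first $\neg q_{t,\lambda}$ for each $\lambda\in B_t$, then $d_{t+1}$, and last $\neg q_{t,\bot}$. Block 0 is the single decision $d_1$.

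Decide blocks $M-1,\dots,0$ in this order. Nothing is implied before the last decision, because all names and all variables $o_t,o'_t$ are unassigned.

The run continues in rounds $t=1,\dots,M$. Each round is one invocation of BCP followed by one conflict analysis. We show that the following invariants hold at the start of round $t$.

1. Above level 0, the trail consists of blocks $M-1,\dots,t-1$. If $t>1$, they are followed by $c_{t-1}$, with parent $L_{t-1}$.
2. The stored learned clauses are, for $1\le e<t$,
$$L_e=c_e\vee q_{e,\bot}\vee\bigvee_{\lambda\in A_e}q_{e,\lambda},\qquad\text{where }A_e\subseteq B_e.$$

Both hold for $t=1$. Consider round $t$.

*What BCP can do.* A clause with a literal that is not false cannot be falsified, and can imply only that literal. With this observation, the following statements hold by simultaneous induction on the assignments of the round.

- No name other than $c_t$ is false, so all other switches are off. Each $L_e$ can imply only $c_e$, and no name becomes true in any other way. In particular, (L5) implies nothing.
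- No $o_e$ or $o'_e$ is false. The clauses (L2) can imply only $o_e,o'_e$ with $e<t$.
- A clause (L3) or (L4) whose $d$-variable is not true can imply only the negation of that variable. No clause contains a $d$-variable positively, so this has no further effect. This case covers all positions before $t$.
- The clauses (L3) and (L4) of a position $t'>t$ imply nothing, because $o_{t'-1}$ and $o'_{t'-1}$ are unassigned.
- No $q_{e,\lambda}$ with $e<t$ is true. The clauses (L3) and (L4) of $(t,I_t)$ can imply only their last literals.
- Besides its private variables, the switch of $c_t$ can assign only the following. For an inference, it can imply $\neg q_{e,\lambda}$ for premises $e$. For a load, it and $F$ can assign variables of $X$ and make variables $q_{t,\lambda}$ true.

In particular, only a clause of $F$ or of the switch of $c_t$ can be falsified, and only after that switch is on.

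*Before the switch is on.* For $t=1$, the clause (L4) implies $\neg c_1$ at once. For $t>1$, the literal $c_{t-1}$ implies $o_{t-1}$ and $o'_{t-1}$. For each $e\in K_{t,I_t}$, the clauses (L3) make $L_e$ unit, which implies $c_e$ and then $o_e$. Only after all these can (L4) imply $\neg c_t$, and BCP cannot stop before it does.

At that moment, $L_{t-1}$ and all $L_e$ with $e\in K_{t,I_t}$ are parents. For each premise $e$ of $I_t$, all variables $q_{e,\lambda}$ and $c_{e,J}$ are unassigned. Indeed, block $e$ has left the trail because $e\le t-2$, and $e\notin K_{t,I_t}$.

*After the switch is on.* If $I_t=\mathit{load}$, then $t<M$, and Proposition 4 gives a learned clause $L_t$ of the required form.

Let $I_t=(a,b,\mu)$. Proposition 3(b) applies, because the variables of the premises stay unassigned until the body of the switch is active. Each $\lambda\in A_a\cup A_b$ either equals $\mu$ or belongs to $B_t$, and in the latter case $q_{t,\lambda}$ is false. Also $q_{t,\bot}$ is false. So the switch falsifies all literals of $L_a$ and $L_b$ except their heads, and these clauses become the parents of $c_a$ and $c_b$.

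The trap on $\neg c_a\vee\neg c_b$ now causes a conflict. No other conflict is possible. The analysis uses this trap, the clauses $L_a,L_b$, and clauses of the switch. By Proposition 3(c), it produces $L_t$ with $A_t=(A_a\cup A_b)\setminus\{\mu\}\subseteq B_t$.

In both cases, every $L_e$ with $e<t$ is a parent when BCP stops. Hence Purge erases nothing. If $t<M$, the highest literal of $L_t$ other than its head is $q_{t,\bot}$. The solver backjumps to the end of block $t$ and assigns $c_t$, which restores the invariants.

Finally, $L_M$ is the unit clause $c_M$. It is assigned on level 0, where (L5) forces the last conflict. ∎

## 5 A SAT Solver with Relevance Two

Under Rel(2), a long clause cannot be unassigned and then revived. Instead, we remove the trail one level at a time and keep rewriting every clause that we need. Each such clause has at most one literal per level besides its head, so it survives the removal of one level. Before the next removal, we replace its top literal by a copy lying $n+1$ levels lower. The rewritten clause must also contain a literal of the new top level, or the backjump would destroy the other clauses.

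### 5.1 The Padding

Let $m=n+1$ and $T=(M+1)m$. Let $\Lambda_j=\{\bot\}$ if $m$ divides $j$, and otherwise let $\Lambda_j=\{\bot,x_i,\neg x_i\}$, where $i=j\bmod m$.

For $1\le j\le T$, the *symbols of level $j$* are the variables $q_{j,\lambda}$ for $\lambda\in\Lambda_j$ and $p_{j,\lambda}$ for $\lambda\in\Lambda_j\setminus\{\bot\}$. Such a symbol has type $\lambda$. There are also variables $g_j$ and $d_{j,\kappa}$ for $\kappa\in\Lambda_j$. We treat $q_{0,\bot}$ as the constant 0. All these variables are distinct from those of Section 4.

For $0\le j\le T$, the *operations of stage $j$* are:

- $(t,\mathit{load})$, of type $\bot$, if $j$ is a positive multiple of $m$;
- $(t,a,b,\mu,\varepsilon)$, of type $\mu$, if $j<T$.

Here $t,a,b\in\{1,\dots,M\}$, $\mu\in\Lambda$ and $\varepsilon\in\{0,1\}$. We call $t$ the *target*. Each operation $I$ of stage $j$ has a name $c_{j,I}$. The padding $P^{\rm rel}_{n,s}$ consists of the following clauses.

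**(R1)** $\neg d_{j,\kappa}\vee\neg q_{j,\lambda}$ for all $\kappa,\lambda\in\Lambda_j$, and $\neg d_{j,\kappa}\vee\neg p_{j,\kappa}$ for $\kappa\ne\bot$.

**(R2)** For each load operation $I$ of stage $j$, the loader with name $c_{j,I}$, with $z=q_{j,\bot}$ and $y_\lambda=p_{i,\lambda}$. Here $i$ is the unique level in $\{j-n,\dots,j-1\}$ with $\lambda\in\Lambda_i$.

**(R3)** For each operation $I=(t,a,b,\mu,\varepsilon)$ of stage $j-1$, a switch with name $c_{j-1,I}$. Its body contains:

- for each symbol $\sigma$ of level $j$, of type $\lambda$, the clause $\neg\sigma$ if $\lambda\in\{\bot,\mu\}$, and otherwise, provided that $j>m$, the clause $\neg\sigma\vee q_{j-m,\lambda}$;
- $\mathrm{trap}(\neg c_{j,J}\vee\neg c_{j,J'}\vee E)$, for all operations $J,J'$ of stage $j$ with targets $a,b$ whose types yield $\mu$. Here $E$ is $q_{j-1,\bot}$ if $\varepsilon=1$, and is empty otherwise.

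**(R4)** $\mathrm{trap}(g_j\vee q_{j-1,\bot})$, for $1\le j\le T$.

**(R5)** $\mathrm{trap}(\neg c_{0,I})$, for each $I$ of type $\bot$.

Let $\theta$ map symbols and names to their types, $g_j$ to 1, and $d_{j,\kappa}$ to 0. Again every clause becomes trivial, and the construction takes polynomial time.

### 5.2 The Simulation

**Proposition 6.** *Let $F$ be a formula over $X$ with a refutation of length at most $s$. Then Rel(2) refutes $F\cup P^{\rm rel}_{n,s}$ with $O(ns^2)$ conflicts.*

*Proof.* Probe and fix the script. Let $j_t=T-(t-1)m$, so that $j_1=T$ and $j_{M+1}=m$.

For $j=1,\dots,T$, open level $j$ by deciding some $d_{j,\kappa}$. If $j_t-n\le j<j_t$ for a load item $t$, and $B_t$ has a literal in $\Lambda_j$, let $\kappa$ be that literal. Otherwise let $\kappa=\bot$. Only (R1) propagates during this descent.

A *record of item $t$ at stage $j$* is a learned clause $c_{j,I}\vee Q$ with the following properties.

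1. $I$ has target $t$ and type $\mu_t$.
2. $Q$ consists of symbols of levels $j-n,\dots,j$ that were made false during the descent.
3. $Q$ has at most one symbol of each level, and has one of level $j$ if $j\ge1$.
4. Every symbol of $Q$, other than $q_{j,\bot}$, has its type in $B_t$.

The run passes through stages $j=T,\dots,0$. During stage $j$, levels $1,\dots,j$ of the descent remain on the trail. Each further decision causes a conflict on its own level.

*What BCP can do.* The following statements hold throughout, by induction on the assignments. A name or a variable $g_j$ is false only while its negation is the current decision. Thus at most one switch is on, and learned clauses can imply only their heads. A name becomes true only through its own record. A symbol becomes true only when a loader implies an unassigned $p$-symbol, and the conflict that follows undoes this. A clause (R1) is either satisfied or can imply only the negation of its $d$-variable, which has no further effect.

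So the only clauses that can be falsified belong to $F$, to the switch that is on, or to the trap (R4) of the current decision. The one exception is (R5), after a record at stage 0 has been learned.

We use three kinds of moves.

*Loading.* Let $t$ be a load item. At stage $j_t$, decide $\neg c_{j_t,(t,\mathit{load})}$. By Proposition 4, the solver learns a record of item $t$. It contains $q_{j_t,\bot}$, so the solver returns to level $j_t$.

*Descending.* To end stage $j\ge1$, decide $\neg g_j$. The solver learns $g_j\vee q_{j-1,\bot}$ and backjumps to level $j-1$. Each record of stage $j$ now has exactly two literals that are not false: its head and its symbol of level $j$. Hence it is kept throughout stage $j-1$.

*Rewriting.* Let $c_{j,J}\vee Q$ and $c_{j,J'}\vee Q'$ be records of items $a$ and $b$, where $\mu_a,\mu_b$ yield $\mu$. If $j\le m$, assume that $Q=Q'=\{q_{j,\bot}\}$. At stage $j-1$, decide $\neg c_{j-1,I}$ for $I=(t,a,b,\mu,\varepsilon)$.

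The symbols of level $j$ and the names of stage $j$ are unassigned, so Proposition 3(b) applies. The switch falsifies the level-$j$ symbols of $Q$ and $Q'$. The two records imply their heads, and the corresponding trap causes a conflict. We make at most one record per item at each stage, so no other trap can do so.

By Proposition 3(c), the learned clause is $c_{j-1,I}\vee Q''\vee E$. Here $Q''$ is obtained from $Q\cup Q'$ by changing its symbols of level $j$. Those of type $\bot$ or $\mu$ are deleted, and one of any other type $\lambda$ is replaced by $q_{j-m,\lambda}$. We choose $\varepsilon=1$ exactly when $Q''$ has no symbol of level $j-1$. The solver then returns to level $j-1$.

We rewrite in two situations.

- To *copy* item $t$, take $a=b=t$ and $\mu=\mu_t$. The result is a record of item $t$ at stage $j-1$.
- To *infer* item $t$, take $(a,b,\mu)=I_t$. We require that $\mu\in\Lambda_j$ and that $Q,Q'$ contain no $p$-symbols. Any symbol of type $\mu$ in $Q\cup Q'$ then lies on level $j$ and is deleted. So all types in $Q''$ belong to $B_t$. Since $B_t$ is non-trivial, $Q''$ has at most one symbol per level. The result is again a record of item $t$.

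*The schedule.* If item $t$ is a load, load it at stage $j_t$. Otherwise choose $j\in\{j_t-n,\dots,j_t\}$ with $\mu_t\in\Lambda_j$, and infer the item at stage $j-1$. Copy it at every subsequent stage down to stage $m$.

By stage $j_{t+1}=j_t-m$, item $t$ has a record, and any $p$-symbols introduced by loading it have been replaced. So the premises of each inference are available in the required form.

At stage $m$, the record of item $M$ has $Q=\{q_{m,\bot}\}$. From then on, copy only this item. At stage 0 its record is a unit clause, and (R5) forces a conflict on level 0.

There are $T+1=O(ns)$ stages, each with at most $M+1$ conflicts. ∎

## 6 The Power of a SAT Solver with Late Deletion

Let $P_{n,s}=P^{\rm lazy}_{n,s}\cup P^{\rm rel}_{n,s}$. The two parts have disjoint new variables, and an unused part never propagates. So Propositions 5 and 6 both hold for $P_{n,s}$.

A run with $S$ conflicts on a formula with $N$ variables gives a resolution refutation of length $O(N(S+N))$. Indeed, each analysis resolves on each variable at most once. Dropping a literal of level 0 amounts to resolving with a unit clause, and each of these unit clauses is derived once.

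### 6.1 Comparison with Size-Bounded Learning

We use two known results.

- There are 3-CNF formulas $F_k$ of size polynomial in $k$ that have refutations of polynomial length, but require width at least $\gamma k$ for a constant $\gamma>0$ [14].
- If a formula whose clauses have at most $w$ literals has a tree-like refutation of length $\ell$, then it has a refutation of width at most $w+\log_2\ell$ [10].

The way we combine them in the lower bound is due to Ben-Sasson and Johannsen [9].

**Proposition 7.** *There are formulas $H_k$ of size polynomial in $k$ that Lazy and Rel(2) refute with polynomially many conflicts. Every refuting run of Eager on $H_k$, or of Size$(w)$ with $w\le\gamma k/4$, has $2^{\Omega(k)}$ conflicts, even if restarts are allowed.*

*Proof.* Let $H_k=F_k\cup P_{n,s}$, where $n$ is the number of variables of $F_k$ and $s$ is a polynomial bound on its refutation length. The upper bounds follow from Propositions 5 and 6.

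Let $w_0=\gamma k/4$, and assume that $w_0\ge3$. In a run of one of the other solvers, a learned clause with more than $w_0$ literals is satisfied from its backjump until it is erased. It can therefore be used only as the parent of its head, in a conflict on the level of that head. After this conflict it is erased. So in the resulting refutation, every derived clause used more than once has at most $w_0$ literals. By Proposition 1, $F_k$ has a refutation with the same property, of length $\ell=O(N(S+N))$.

Cut this refutation at the reused clauses. Each piece is a tree-like derivation of a clause $C$ of size at most $w_0$ from clauses of size at most $w_0$. Restrict the piece by the assignment falsifying $C$, apply the width bound, and restore the literals of $C$. This derives a subclause of $C$ in width at most $2w_0+\log_2\ell$.

Joining the pieces gives $\gamma k\le2w_0+\log_2\ell$. Hence $\ell\ge2^{\gamma k/2}$, and $S=2^{\Omega(k)}$. ∎

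### 6.2 Finding the Decisions

A formula with a short run of Eager has a short tree-like refutation, so it can be refuted in quasi-polynomial time [7]. The situation changes with either delay.

Atserias and Müller [2] give constants $c,d>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to formulas $G_\varphi$ with the following property. If $\varphi$ is satisfiable, then $G_\varphi$ has a refutation of length at most $|G_\varphi|^c$. Otherwise it has none of length below $2^{|G_\varphi|^{1/d}}$.

**Proposition 8.** *There are a polynomial $f$ and a constant $\delta>0$ for which it is NP-hard to distinguish between the following two cases for a formula $H$:*

1. *Lazy and Rel(2) both refute $H$ with $f(|H|)$ conflicts.*
2. *No run, under any deletion policy, refutes $H$ with fewer than $2^{|H|^\delta}$ conflicts.*

*Proof.* Map $\varphi$ to $H=G_\varphi\cup P_{n,s}$, where $n$ is the number of variables of $G_\varphi$ and $s=\lceil|G_\varphi|^c\rceil$. If $\varphi$ is satisfiable, apply Propositions 5 and 6.

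Otherwise, by Proposition 1, a refuting run with $S$ conflicts gives a refutation of $G_\varphi$ of length $O(|H|(S+|H|))$. Since $|H|$ is polynomial in $|G_\varphi|$, the second case holds for a suitable $\delta$ and all sufficiently large $G_\varphi$. Instances with smaller $G_\varphi$ can be decided directly. ∎

Thus, unless P = NP, no algorithm finds refuting runs of either solver in time polynomial in the formula size and the length of a shortest run.

### 6.3 The Padding Must Grow

Beame, Beck and Impagliazzo [5] construct formulas $\Phi_k$ of size $k$ with refutations of length $s_k=k^{\Theta(\log k)}$. These formulas have no refutations of length $s_k^{O(1)}$ that store only $s_k^{o(1)}$ clauses at a time.

**Proposition 9.** *Let $P_k$ be any paddings with $s_k^{o(1)}$ variables, possibly empty. Then neither Lazy nor Rel(2) has refuting runs on $\Phi_k\cup P_k$ with $s_k^{O(1)}$ conflicts.*

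*Proof.* The padded formula has $N=s_k^{o(1)}$ variables. By Proposition 1 and the cited result, it suffices to show that both solvers store $N^{O(1)}$ learned clauses at a time. Lazy stores at most $N$ parents and one new clause.

For Rel(2), label each non-unit learned clause by the pair $(\ell_1,\ell_2)$. Here $\ell_1$ is its head, and $\ell_2$ is the most recently assigned of its other literals at the time it is learned. While the clause is stored, its remaining literals stay false and precede any assignment to $\ell_1$ or $\ell_2$ on the trail. Indeed, unassigning one of them would leave three literals unassigned.

Suppose that $C$ is still stored when another clause with the same label is learned. At that conflict, $\ell_2$ is false on some level $e$, and $\ell_1$ is assigned on a higher level. Consider the decision that opened level $e+1$ of this trail. If $C$ was learned before that decision, then $C$ was unit when the decision was made, which is impossible. If $C$ was learned after it, then the solver backjumped to level $e$ and removed the decision, which is also impossible.

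So the stored clauses have distinct labels. There are at most $4N^2$ of them, besides at most $N$ unit clauses. ∎

In particular, neither solver p-simulates resolution on unmodified formulas. Nor does any padding of size polynomial in the formula alone suffice.

## 7 Conclusions

The tree-like behavior of a SAT solver without conflict clause recording depends on the exact moment at which parent clauses are erased. We examined two ways of postponing it: (1) by one invocation of BCP, and (2) by one literal. With suitable decisions, either one lets the solver simulate general resolution after a padding that depends only on the number of variables and the refutation length. This gives an exponential separation from size-bounded learning and makes the search for short runs NP-hard. The padding cannot be omitted.

Our two simulations use the delay in different ways. The first revives whole clauses after each backjump, while the second rewrites every clause after each level is removed. We do not know whether a solver that obeys both deletion rules at once admits a similar simulation. It would also be interesting to learn whether lazy deletion alone helps on formulas that arise in applications.
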